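# THE MINIMAX FORM OF THE CHUNG–SMIRNOV LAW

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Kernel estimators of a distribution function are known to share the Chung–Smirnov property of the empirical distribution function. We determine how far any estimator can improve on it. The criterion is the probability that the supremum norm error exceeds $\lambda_n/\sqrt n$ for some $n\ge N$. Let $I_N=\sum_{n\ge N}n^{-1}\lambda_n^2e^{-2\lambda_n^2}$. For regular boundaries $\lambda_n$ of iterated logarithm order with $I_N<\infty$, the minimax value of this probability is asymptotic to $2I_N$. Among estimators that ignore the order of the observations it is asymptotic to $4I_N$, the value given by the empirical distribution function. The constant 2 is attained, at every continuous distribution, by a recursive estimator that is a proper distribution function. For nondecreasing boundaries with $I_N=\infty$, every estimator crosses the boundary infinitely often, at almost every distribution in certain infinite-dimensional families. All the lower bounds hold already for families of analytic densities.

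**Key-Words:**

- *distribution function estimation; Chung–Smirnov property; integral test; minimax lower bound; confidence sequences; boundary kernels.*

**AMS Subject Classification:**

- 62G05, 62G20, 62L12, 60F15.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent real random variables with distribution function $F$. Write $F_n$ for the empirical distribution function, $\|\cdot\|$ for the supremum norm, $L_2n=\log\log n$ and $L_3n=\log L_2n$. An estimator $\hat F=(\hat F_n)$ has the Chung–Smirnov property if

$$\limsup_{n\to\infty}\,(2n/L_2n)^{1/2}\|\hat F_n-F\|\le 1\quad\text{almost surely.}\tag{1.1}$$

For $F_n$ and continuous $F$, equality was proved by Smirnov [19] and Chung [4]. Chung also showed that, for a positive nondecreasing sequence $(\lambda_n)$, the event $\sqrt n\|F_n-F\|>\lambda_n$ occurs finitely or infinitely often according as

$$I_N=\sum_{n\ge N}\frac{\lambda_n^2}{n}\,e^{-2\lambda_n^2}\tag{1.2}$$

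is finite or infinite.

Property (1.1) was extended to kernel estimators by Winter [21]; see also Degenhardt [7] and Giné and Nickl [11]. Tenreiro [20] obtained it for a boundary kernel estimator, without smoothness of $F$ across the end points of its support. His estimator is unbiased at the uniform distribution for every bandwidth [20, Remark 3.3], so that at this distribution smoothing can reduce the variance at first order.

These results are upper bounds. They leave open whether smoothing, or any other device, can improve on $F_n$ over a nonparametric family when the whole sequence of estimates is judged. For a single sample size, $F_n$ is asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz [9]). We solve the corresponding problem for

$$Q_N(\hat F,F)=\mathrm P_F\big(\sqrt n\,\|\hat F_n-F\|>\lambda_n\ \text{ for some } n\ge N\big).\tag{1.3}$$

This probability measures the speed of convergence in (1.1). It is also the error probability of the sequence of confidence bands $\hat F_n\pm\lambda_n/\sqrt n$.

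Call an estimator *symmetric* if each $\hat F_n$ is invariant under permutations of $X_1,\dots,X_n$. Kernel estimators with plug-in or leave-one-out cross-validation bandwidths are symmetric. Consider a boundary that is regular in the sense of Section 3, and a class $\mathcal F$ that contains one of the smooth families of Section 4. We prove that

$$\inf_{\hat F}\sup_{F\in\mathcal F}Q_N(\hat F,F)\sim 2I_N,\qquad \inf_{\hat F\ \mathrm{symmetric}}\ \sup_{F\in\mathcal F}Q_N(\hat F,F)\sim 4I_N .\tag{1.4}$$

The second value is that of $F_n$. Thus $F_n$ is not asymptotically minimax, and no symmetric smoothing method repairs this. An optimal estimator has to use the order of the observations, although that order carries no information about $F$. When $I_N=\infty$, we show that the divergent half of Chung's test applies to every estimator, outside a null set of distributions.

The closest earlier work is of three kinds. Confidence sequences centred at $F_n$ were constructed by Darling and Robbins [6] and Howard and Ramdas [13]. The need for an iterated logarithm in time-uniform inference goes back to Farrell [10]; Duchi and Haque [8] give general lower bounds of this order, and the preprint [2] gives first-order minimax constants for normalised and tail widths of time-uniform bands for $F$. Finally, Hjort and Fenstad [12] study the last time an error exceeds a fixed small tolerance, and obtain optimality properties of classical estimators within classes of regular competitors.

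First-order results on widths do not decide the convergence of (1.2), which depends on lower order terms of $\lambda_n^2$. The two constants in (1.4) are finer still, since they correspond to a bounded change in $\lambda_n^2$. The value $4I_N$ for $F_n$ itself is a Gaussian extreme value calculation of a classical type (Pickands [17], Piterbarg [18]). To our knowledge, the lower bounds and the attainment of $2I_N$ are new.

The new estimator is introduced in Section 2. In Section 3 we evaluate (1.3) for it, for $F_n$ and for the boundary kernel estimator. Section 4 contains the optimality results, and the proofs are collected in Section 5.

## 2. A SPEED-LIMITED ESTIMATOR

By an estimator we mean a sequence of real measurable functions $\hat F_n(x)=\hat F_n(x;X_1,\dots,X_n)$ that are right-continuous in $x$.

Define restart times by $\nu_1=16$ and $\nu_{k+1}=\lceil\nu_k(1+L_3\nu_k/L_2\nu_k)\rceil$. Given nonnegative numbers $v_n$, put

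$$\delta_n=v_n\big((n-1)^{-1/2}-n^{-1/2}\big).$$

The *speed-limited estimator* is $\check F_n=F_n$ if $n\le16$ or $n$ is a restart time, and otherwise

$$\check F_n(x)=\operatorname{med}\big\{\check F_{n-1}(x)-\delta_n,\ F_n(x),\ \check F_{n-1}(x)+\delta_n\big\},\tag{2.1}$$

where med denotes the median of three numbers. Between restarts, the estimate moves towards $F_n$ by at most $\delta_n$ per observation. The recursion is a discrete version of the bounded velocity follower of stochastic control (Beneš, Shepp and Witsenhausen [3]). It is also related to the familiar device of intersecting successive confidence sets.

The median is continuous and nondecreasing in each argument, and $\check F_n(x)$ lies between $\check F_{n-1}(x)$ and $F_n(x)$. By induction, $\check F_n$ is a proper distribution function.

If $X_i=F^{-1}(U_i)$ with $U_i$ uniform on $[0,1]$, then $\check F_n=\check G_n\circ F$, where $\check G_n$ is computed from the $U_i$. Hence $Q_N(\check F,F)$ is the same for all continuous $F$, and is no larger for the other distributions. The same is true for $F_n$.

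**Example 2.1.** Take $v_n=\lambda_n$, with $(\lambda_n)$ nondecreasing, and put $r_n=\lambda_n/\sqrt n$. Then $\delta_n\ge r_{n-1}-r_n$. Since

$$\min(\check F_{n-1}+\delta_n,F_n)\le\check F_n\le\max(\check F_{n-1}-\delta_n,F_n),$$

the bounds $\|\check F_{n-1}-F\|\le r_{n-1}$ and $\|F_n-F\|\le r_n$ imply $\|\check F_n-F\|\le r_n$. So, from any restart time onwards and on every sample path, $\check F_n$ can cross the boundary only if the empirical distribution function has done so.

**Example 2.2.** The choice $v_n=(L_2n/2)^{1/2}$ involves no tuning constant. It will be seen to be optimal simultaneously for all regular boundaries with $\lambda_n=(L_2n/2)^{1/2}+O(1)$.

The following informal argument explains the gain. Between restarts, the bands centred at $\check F_n$ are essentially nested. Whether they lose $F$ is therefore decided at the last time the band centred at $F_n$ misses $F$. At that time the error of $F_n$ is on the boundary, and the lag $\check F_n-F_n$ is as likely to point inwards as outwards.

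## 3. CROSSING PROBABILITIES

We call a positive nondecreasing sequence $(\lambda_n)$ a *regular boundary* if

$$I_1<\infty,\qquad \lambda_n^2=O(L_2n),\qquad \lambda_{2n}^2-\lambda_n^2\to0 .\tag{3.1}$$

Two examples are

$$2\lambda_n^2=c\,L_2n\quad(c>1),\qquad\text{with}\quad I_N\sim\frac{c\,L_2N}{2(c-1)(\log N)^{c-1}},$$

and

$$2\lambda_n^2=L_2n+(2+c)L_3n\quad(c>0),\qquad\text{with}\quad I_N\sim\frac1{2c\,(L_2N)^{c}} .$$

**Theorem 3.1.** *Let $(\lambda_n)$ be a regular boundary and let $v_n=\lambda_n+O(1)$. For every continuous $F$, as $N\to\infty$,*

$$Q_N(\check F,F)\sim2I_N\qquad\text{and}\qquad Q_N\big((F_n),F\big)\sim4I_N .$$

Next consider the boundary kernel estimator of [20], for a distribution with support $[a,b]$. It equals 0 for $x\le a$ and 1 for $x\ge b$, and in between

$$\tilde F_{nh}(x)=\int F_n(x-uh)K_{x,h}(u)\,du .$$

Here $K_{x,h}$ has integral one and first moment zero, and vanishes unless $|u|\le1$ and $x-uh\in[a,b]$.

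**Theorem 3.2.** *Assume that $\sup_{x,h}\int|K_{x,h}|<\infty$, that $F$ has a Lipschitz density on $[a,b]$, and that $h_n=O(n^{-1/4-\eta})$ for some $\eta>0$. Then, for every regular boundary,*

$$Q_N\big((\tilde F_{nh_n}),F\big)\sim4I_N .$$

**Remark 3.1.** Theorem 3.2 covers the bandwidths of order $n^{-1/3}$ that are optimal for the mean integrated squared error. Theorem 3.1, applied to the second boundary above, shows that the estimator of Example 2.2 has the Chung–Smirnov property at every $F$.

**Remark 3.2.** Subtracting $\log2$ from $2\lambda_n^2$ doubles $I_N$ asymptotically. At the same asymptotic error probability, bands centred at $\check F_n$ may therefore have a squared width that is smaller by the fraction $\log2/(2\lambda_n^2)$. This fraction has order $1/\log\log n$, and the gain requires no smoothness of $F$.

## 4. OPTIMALITY RESULTS

Let $f_0$ be a positive Lipschitz density on $[0,1]$. Let $a_k>0$ satisfy, for some $\gamma\in\,]0,1[$,

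$$\sum_ka_k<\inf f_0,\qquad\sum_kka_k<\infty,\qquad a_k\ge\exp(-\exp(k^\gamma))\ \text{ for all large }k.\tag{4.1}$$

The *cube* with centre $f_0$ and sides $(a_k)$ is the family of distributions with densities

$$f_\theta(x)=f_0(x)+\sum_{k\ge1}\theta_k\cos(k\pi x),\qquad|\theta_k|\le a_k .$$

"Almost every" refers to the measure under which the $\theta_k$ are independent and uniform on $[-a_k,a_k]$. For instance, $f_0=1$ and $a_k=\varepsilon e^{-k^2}$, with $\varepsilon$ small, give entire densities close to the uniform one. Every Hölder or Sobolev ball centred at $f_0$ contains a cube.

**Theorem 4.1.** *Let $(\lambda_n)$ be a regular boundary.*

*(a) If $\mathcal F$ is any class of distribution functions containing a cube, then (1.4) holds. The estimators in the two infima may depend on $N$, $(\lambda_n)$ and $\mathcal F$.*

*(b) For every estimator and every cube,*

$$\limsup_{N\to\infty}\,Q_N(\hat F,F)/I_N\ge2$$

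*for almost every $F$ in the cube. For a symmetric estimator, 2 may be replaced by 4.*

The next result needs no regularity of the boundary.

**Theorem 4.2.** *Let $(\lambda_n)$ be positive and nondecreasing, with $I_1=\infty$. For every estimator and every cube,*

$$\mathrm P_F\big(\sqrt n\,\|\hat F_n-F\|>\lambda_n\ \text{infinitely often}\big)=1$$

*for almost every $F$ in the cube.*

**Remark 4.1.** Taking $2\lambda_n^2=L_2n$ shows that the upper limit in (1.1) is at least 1 almost everywhere on every cube. An estimator with the Chung–Smirnov property thus has the best possible constant. As in the theory of superefficiency (Le Cam [15]), an exceptional set must be allowed, because an estimator may guess one particular $F$.

**Remark 4.2.** The midpoint of a band with right-continuous limits is an estimator. Consider such bands, with widths at most $2\lambda_n/\sqrt n$ and $(\lambda_n)$ nondecreasing. By Theorem 4.2 and Chung's test, they can have positive simultaneous coverage from some $N$ on, throughout a class containing a cube, if and only if $I_1<\infty$. Knowing that the density is analytic changes neither this criterion nor, for regular boundaries, the minimax constant.

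## 5. PROOFS

The letters $c$ and $C$ denote positive constants whose values may change. We use the Borell–TIS inequality and Dudley's entropy bound in their standard forms [1, Theorems 2.1.1 and 1.3.3].

For a regular boundary, monotonicity and $I_1<\infty$ give $\lambda_n\to\infty$ and $\lambda_n^2e^{-2\lambda_n^2}\log n=O(1)$. By (3.1), the sums of the terms of (1.2) over consecutive dyadic intervals have ratio tending to one. Therefore

$$\lambda_n^2\asymp L_2n,\qquad I_N\ge(\log N)^{-C},\qquad I_{2N}\sim I_N .\tag{5.1}$$

A Kiefer process is a centred continuous Gaussian process $W(s,x)$, $s\ge0$, $x\in[0,1]$, with covariance $(s\wedge s')(x\wedge x'-xx')$. Let $G_n$ be the uniform empirical distribution function. By the Komlós–Major–Tusnády theorem [5, Theorem 4.4.3] and time inversion, there is a construction with one Kiefer process $W$ such that

$$\mathrm P\big(\|G_n-\mathrm{id}-W(1/n,\cdot)\|>C\log^2n/n\big)\le Cn^{-2},\qquad n\ge2 .\tag{5.2}$$

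For given $n$ and $\ell>0$ we can write

$$\ell\sqrt n\;W\Big(\frac{1+u/\ell^2}{n},x\Big)=\ell B(x)+V(u,x),\qquad u\ge0,\tag{5.3}$$

where $B$ is a Brownian bridge and $V$ is an independent Kiefer process. The process $w=V(\cdot,1/2)$ is a Brownian motion with variance $1/4$ per unit time.

### 5.1. Upper bounds

For a continuous path $p$ on $[0,T]$ with $p(0)=0$, put

$$\mathsf h(p)=\max_{0\le u\le T}\{p(u)-u/2\},\qquad H(T)=\mathrm Ee^{4\mathsf h(w)} .$$

Let $Z$ be standard normal. The law of the maximum of a Brownian motion with drift gives, for $y>0$,

$$\mathrm P(\mathsf h(w)>y)=\mathrm P(\sqrt TZ-T>2y)+e^{-4y}\,\mathrm P(\sqrt TZ+T>2y).$$

Integrate against $4e^{4y}dy$. The first term contributes at most $\mathrm Ee^{2\sqrt TZ-2T}=1$, and the second contributes $2\mathrm E(\sqrt TZ+T)_+$. Hence

$$2T+1\le H(T)\le2T+3,\qquad T\ge1 .\tag{5.4}$$

Given a grid $T=u_0>u_1>\dots>u_q=0$, put $d_i=(u_{i-1}-u_i)/2$ and

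$$y_0=p(u_0),\qquad y_i=\operatorname{med}\{y_{i-1}-d_i,\ p(u_i),\ y_{i-1}+d_i\},\qquad\mathsf a(p)=y_q .\tag{5.5}$$

The numbers $z_i=y_i-u_i/2$ satisfy

$$z_{i-1}\le z_i\le\max\{z_{i-1},\ p(u_i)-u_i/2\}.\tag{5.6}$$

In particular, $\max_iz_i=\mathsf a(p)$. Both $\mathsf h$ and $\mathsf a$ are 1-Lipschitz for the supremum norm and vanish at $p=0$.

The factor one half comes from the next lemma, whose proof adapts the reflection argument behind Lévy's maximal inequality.

**Lemma 5.1.** *With $\omega=\max_i|w(u_{i-1})-w(u_i)|$, we have*

$$\mathrm Ee^{4(\mathsf a(w)-\omega)}\le\frac{H(T)+1}{2}.$$

**Proof:** Fix $y>0$. Let $\tau$ be the largest index with $w(u_i)-u_i/2>y$, when there is one. Necessarily $\tau<q$.

Suppose that $\mathsf a(w)>y+\omega$. By (5.6), $\tau$ exists and $z_\tau>y+\omega$. Comparison with the index $\tau+1$ gives $w(u_\tau)-u_\tau/2\le y+\omega$. Thus $y_\tau-w(u_\tau)>0$.

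The event $\{\tau=i\}$ depends only on $w$ on $[0,u_i]$. The variable $y_i-w(u_i)$ is an odd function of the increments $w(u_j)-w(u_i)$, $j\le i$. It is therefore symmetric and independent of $\{\tau=i\}$. Consequently

$$\mathrm P(\mathsf a(w)-\omega>y)\le\tfrac12\,\mathrm P(\mathsf h(w)>y).$$

Integration against $4e^{4y}dy$ over $y>0$ completes the proof. $\square$

**Lemma 5.2.** *Let $\ell\to\infty$ and $1\le T=O(\log\ell)$, and let the mesh of the grid be at most $1/\ell$. Uniformly in $b\in[0,3]$,*

$$\mathrm P\Big(\sup_x\{\ell B(x)+\mathsf g(V(\cdot,x))\}>\ell^2-b\Big)\le(1+o(1))\,e^{4b-2\ell^2}H_{\mathsf g}$$

*for $\mathsf g=\mathsf h$ and $\mathsf g=\mathsf a$, where $H_{\mathsf h}=H(T)$ and $H_{\mathsf a}=(H(T)+1)/2$.*

**Proof:** Put $\rho=\ell^{-1/4}$ and $J=[1/2-\rho,1/2+\rho]$. For $x\notin J$ and $u\le T$, the fields $B(x)\pm V(u,x)/\ell$ have variance at most $(1/4-\rho^2)(1+T/\ell^2)$, and their expected suprema are bounded. Since $|\mathsf g(p)|\le\|p\|$, the points outside $J$ contribute at most

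$$2\exp\{-2(1+3\rho^2)(\ell-C)^2\}=o(e^{-2\ell^2}).$$

From $\mathrm P(\max B>t)=e^{-2t^2}$, $t\ge0$, we get

$$\mathrm P(\ell\max B>\ell^2-t)\le e^{4t-2\ell^2},\qquad t\in\mathbb R .\tag{5.7}$$

Conditioning on $V$, we see that $J$ contributes at most

$$e^{4b-2\ell^2}\,\mathrm E\exp\Big\{4\sup_{x\in J}\mathsf g(V(\cdot,x))\Big\}.$$

Let $\omega'=\sup_{u\le T,\,x\in J}|V(u,x)-w(u)|$. The field in this supremum has variance at most $T\rho$, and $\mathrm E\omega'\le C\sqrt{T\rho}$. Together with the condition on the mesh, this shows that the event $\max(\omega,\omega')>\ell^{-1/10}$ has probability smaller than every negative power of $\ell$. Since $\mathrm Ee^{8\sup|V|}\le e^{CT}\le\ell^C$, this event contributes $o(1)$ to the expectation, by the Cauchy–Schwarz inequality.

On its complement,

$$\sup_{x\in J}\mathsf g(V(\cdot,x))\le\mathsf g(w)-\omega+2\ell^{-1/10}.$$

The result follows from the definition of $H$ and from Lemma 5.1. $\square$

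**Proof of the upper bounds in Theorem 3.1:** We may take $F$ uniform. Consider the block $\nu_k\le\nu\le n$, where $n=\nu_{k+1}-1$. Put

$$\ell=\lambda_{\nu_k},\qquad u(\nu)=\ell^2(n/\nu-1),\qquad T=u(\nu_k).$$

By (5.1), $T\asymp\log\ell$. By (3.1),

$$Te^{-2\ell^2}\sim\sum_{\nu=\nu_k}^{n}\nu^{-1}\lambda_\nu^2e^{-2\lambda_\nu^2}.\tag{5.8}$$

By (5.2) and (5.3), outside an event of probability $O(1/n)=o(e^{-2\ell^2})$,

$$\ell\sqrt n\,(F_\nu-F)(x)=\ell B(x)+V(u(\nu),x)+o(1)$$

uniformly in $x$ and over the block, with a deterministic bound on the remainder. On this scale the boundary is

$$\ell\lambda_\nu\sqrt{n/\nu}\ \ge\ \ell^2\sqrt{1+u(\nu)/\ell^2}\ =\ \ell^2+u(\nu)/2-o(1).$$

Lemma 5.2 with $\mathsf g=\mathsf h$, applied to both signs, bounds the probability that $F_\nu$ crosses the boundary in the block by $(4+o(1))Te^{-2\ell^2}$.

For $\check F$, use the points $u(\nu)$ as the grid in (5.5). We have

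$$\ell\sqrt n\,\delta_\nu=\tfrac12\{u(\nu-1)-u(\nu)\}\,(1+O(1/\ell)).$$

The absolute differences between the rescaled steps of (2.1) and the steps of (5.5) therefore have sum $O(T/\ell)=o(1)$. The median is translation equivariant and 1-Lipschitz for the maximum norm. By induction,

$$\ell\sqrt n\,(\check F_\nu-F)(x)=\ell B(x)+y_{\nu-\nu_k}+o(1),$$

where the $y_i$ are computed from the path $V(\cdot,x)$.

By (5.6), an upward crossing in the block implies that $\ell B(x)+\mathsf a(V(\cdot,x))>\ell^2-o(1)$ for some $x$. Downward crossings are treated by changing signs. Lemma 5.2 and (5.4) bound the crossing probability by $(2+o(1))Te^{-2\ell^2}$.

Sum over the blocks that meet $[N,\infty[$. By (5.8) and (5.1),

$$Q_N(\check F,F)\le(2+o(1))I_N,\qquad Q_N((F_n),F)\le(4+o(1))I_N .\tag{5.9}$$

$\square$

### 5.2. A lower bound on a short block

Fix a cube. In this subsection and in Lemma 5.5, $\mathrm P$ is the joint law under which $\theta$ is uniform on the cube and $X_i=F_\theta^{-1}(U_i)$. The $U_i$ and the process $W$ of (5.2) are independent of $\theta$, and we write $F=F_\theta$. By (4.1), the densities in the cube are uniformly Lipschitz, and uniformly bounded away from zero and infinity.

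Choose $1<\beta<1/\gamma$ and put $m=\lceil(L_2n)^\beta\rceil$. Then $\min_{k\le m}a_k\ge n^{-o(1)}$. For large $n$ and each $k\le m$, divide $[-a_k,a_k]$ into equal intervals of length between $n^{-0.45}$ and $2n^{-0.45}$. Let $\mathcal G$ be the $\sigma$-field generated by $(\theta_k)_{k>m}$ and by the resulting cell that contains $(\theta_k)_{k\le m}$. Let $F_*$, with density $f_*$, be obtained from $F$ by moving $(\theta_k)_{k\le m}$ to the centre of that cell.

We need a Bernstein–von Mises approximation with a polynomially small error.

**Lemma 5.3.** *There is a function $\bar F$, determined by $\mathcal G$ and $X_1,\dots,X_n$, with*

$$\sup_x\ n\,\mathrm E\big[(F_n-\bar F)^2(x)\mid\theta\big]\le C/m .\tag{5.10}$$

*On an enlarged probability space there are a Brownian bridge $B$, independent of $(\mathcal G,X_1,\dots,X_n)$, and a process $R$ such that*

$$\sqrt n\,(\bar F-F)=B\circ F_*-R\tag{5.11}$$

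*outside an event of probability $O(n^{-0.02})$. Moreover, if $\ell\to\infty$ and $\ell^2=O(L_2n)$, then for all $\eta,Y>0$,*

$$\mathrm P\big(\ell\|R\|>\eta,\ \ell\|B\|>\ell^2-Y\big)=o(e^{-2\ell^2}).\tag{5.12}$$

**Proof:** We work conditionally on $\mathcal G$; all bounds are uniform. Put

$$\varphi(x)=(\cos k\pi x)_{k\le m},\qquad\Phi(x)=\int_0^x\varphi,\qquad\psi=\varphi/f_*,\qquad \Gamma=\int_0^1\varphi\varphi^\top/f_* .$$

The eigenvalues of $\Gamma$ lie in $[c,C]$. We have $F=F_*+t^\top\Phi$, where $t$ is uniform on a centred box with sides of order $n^{-0.45}$. Define

$$\hat t=\Gamma^{-1}\frac1n\sum_{i\le n}\psi(X_i),\qquad\bar F=F_*+\hat t^{\top}\Phi,\qquad e_x=\mathbf 1_{[0,x]}-F_*(x)-\Phi(x)^\top\Gamma^{-1}\psi .$$

Since $\int\psi\,dF=\Gamma t$, we have $\mathrm E(\hat t\mid\theta)=t$ and $\int e_x\,dF=0$. Also,

$$(F_n-\bar F)(x)=\frac1n\sum_{i\le n}e_x(X_i).$$

The function $e_x$ is the residual of $\mathbf 1_{[0,x]}-F_*(x)$ after projection in $L^2(F_*)$ onto the components of $\psi$. The function $f_*\cdot(\mathbf 1_{[0,x]}-F_*(x))$ has integral zero and uniformly bounded variation, so its cosine coefficients are $O(1/k)$. Truncating its cosine series at $m$ gives $\int e_x^2\,dF_*\le C/m$. As $f_\theta\le Cf_*$, this proves (5.10).

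Let $\hat\Gamma=n^{-1}\sum_i\psi(X_i)\psi(X_i)^\top$. Its mean given $\theta$ differs from $\Gamma$ by $O(mn^{-0.45})$ in each entry. By Hoeffding's inequality, with probability $1-O(1/n)$ the entries of $\hat\Gamma-\Gamma$ are at most $n^{-0.44}$ in modulus, and those of $\hat t-t$ are at most $n^{-0.48}$. The probability that $t$ is within $2n^{-0.48}$ of the boundary of the box is $O(mn^{-0.03})$. Thus, with probability $1-O(n^{-0.02})$, the bound on $\hat\Gamma-\Gamma$ holds and $\hat t$ lies in the box, at distance at least $n^{-0.48}$ from its boundary.

For such data, Taylor's formula gives, uniformly for $s$ in the box,

$$\sum_{i\le n}\log(1+s^\top\psi(X_i))=n\,s^\top\Gamma\hat t-\frac n2\,s^\top\Gamma s+O(n^{-0.3}).$$

The normal law $\mathcal N(\hat t,\Gamma^{-1}/n)$ gives mass $O(1/n)$ to the complement of the box. It is therefore within $O(n^{-0.3})$ of the posterior law of $t$ in total variation. By maximal coupling, there is a standard normal vector $\zeta$, independent of $\mathcal G$ and $X_1,\dots,X_n$, such that $\sqrt n(\hat t-t)=\Gamma^{-1/2}\zeta$ with probability $1-O(n^{-0.02})$.

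Put $B_m=\Phi^\top\Gamma^{-1/2}\zeta$. Let $R$ be a centred continuous Gaussian process with covariance $\int e_xe_{x'}\,dF_*$, conditionally independent of $\zeta$ and the data. Then $B_m+R$ has covariance $F_*(x\wedge x')-F_*(x)F_*(x')$. It therefore equals $B\circ F_*$ for a bridge $B$ with the stated independence, and (5.11) follows.

Finally, $\operatorname{Var}R(x)\le C/m$ and $\operatorname{Var}(R(x)-R(x'))\le C|x-x'|$. Dudley's bound gives $\mathrm E\|R\|\le C(\log m/m)^{1/2}=o(1/\ell)$. Since $R$ is symmetric and independent of $B_m$, we have $\mathrm P(\|B_m\|>s)\le2\mathrm P(\|B\|>s)$. Conditioning on $R$ and using (5.7), we bound the probability in (5.12) by

$$4e^{4Y-2\ell^2}\,\mathrm E\big[e^{4\ell\|R\|};\ \ell\|R\|>\eta\big].$$

The expectation tends to zero by the Borell–TIS inequality. $\square$

From now on, put $\kappa=1$ when all estimators are allowed, and $\kappa=2$ when only symmetric ones are allowed.

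**Lemma 5.4.** *Fix $T\ge1$, and let $n,\ell\to\infty$ with $\ell^2=O(L_2n)$. Let $E$ be the event that, for some integer $\nu\in[n/(1+T/\ell^2),\,n]$,*

$$\sqrt\nu\,\|\hat F_\nu-F\|>\ell\qquad\text{and}\qquad\sqrt\nu\,\|F_\nu-F\|>\ell-1/\ell .$$

*Then*

$$\liminf\ e^{2\ell^2}\inf_{\hat F}\mathrm P(E)\ge\kappa H(T).$$

**Proof:** Choose a sequence of pairs $(n,\ell)$ and of estimators along which the lower limit is attained. Fix an integer $M$. For $0\le i\le M$ put $u_i=iT/M$ and $n_i=\lceil n/(1+u_i/\ell^2)\rceil$, so that $n=n_0\ge n_1\ge\dots\ge n_M$. Define

$$D_i(x)=\ell\sqrt n\,(F_{n_i}-F_n)(x),\qquad A_i(x)=\ell\sqrt n\,(\hat F_{n_i}-F_{n_i})(x),$$

$$g_\pm(x)=\max_i\big\{\pm D_i(x)+\min(\pm A_i(x),1)-u_i/2\big\}.\tag{5.13}$$

*Step 1: a limit law.* Let $\xi$ be normal with mean 0 and variance $1/16$, independent of everything else. Put $x=F_*^{-1}(1/2+\xi/\ell)$, with $x=1/2$ if $|\xi|\ge\ell/2$. Then $F(x)\to1/2$ in probability. By the central limit theorem and the identity

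$$D_j(x)=-\frac\ell{\sqrt n}\sum_{n_j<k\le n}\{\mathbf 1(X_k\le x)-F(x)\}+\ell\sqrt n\Big(1-\frac{n_j}n\Big)(F_{n_j}-F)(x),\tag{5.14}$$

whose last term is $O_{\mathrm P}(1/\ell)$, the vector $(D_j(x))_j$ converges in law to $(w(u_j))_j$. Pass to a subsequence along which $(\xi,(D_j(x))_j,(A_j(x))_j)$ converges in law to some $(\xi,D,A)$, where the $A_j$ take values in $[-\infty,\infty]$.

Given $\theta$ and $\xi$, the variable $A_i(x)$ depends only on $X_1,\dots,X_{n_i}$. For $j\le i$, the sum in (5.14) involves only later observations, and its conditional limit law does not depend on $\theta$ or $\xi$. Hence

$$A_i\ \text{is independent of}\ (D_0,\dots,D_i).\tag{5.15}$$

For a symmetric estimator, condition also on the unordered sample $\{X_1,\dots,X_{n_i}\}$. This fixes $A_i(x)$. For $j>i$,

$$D_j(x)-D_i(x)=-\frac{\ell\sqrt n}{n_j}\sum_{n_j<k\le n_i}\{\mathbf 1(X_k\le x)-F_{n_i}(x)\}.$$

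These sums arise from sampling without replacement. The sample sizes tend to infinity, the sampling fractions tend to zero, and the population proportion $F_{n_i}(x)$ tends to $1/2$ in probability. By the hypergeometric central limit theorem, applied successively, their conditional law converges in probability to that of $(w(u_j)-w(u_i))_{j>i}$. They are conditionally independent of the later observations. So, for symmetric estimators,

$$A_i\ \text{is independent of the whole vector}\ D.\tag{5.16}$$

*Step 2: two inequalities for the limit.* Define $g_\pm$ from $(D,A)$ as in (5.13). Put $h_\pm=\max_i(\pm D_i-u_i/2)$ and $H_M=\mathrm Ee^{4h_+}$. We claim that

$$\mathrm Ee^{4g_+}+\mathrm Ee^{4g_-}\ge\kappa H_M .\tag{5.17}$$

For real $y$, let $\tau_\pm$ be the first index with $\pm D_i-u_i/2>y$, or $\infty$ if there is none. The two indices have the same law. By (5.15),

$$\mathrm P(g_+>y)+\mathrm P(g_->y)\ge\sum_{i\le M}\mathrm P(\tau_+=i)\,\{\mathrm P(A_i\ge0)+\mathrm P(A_i\le0)\}\ge\mathrm P(h_+>y).$$

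Integration against $4e^{4y}dy$ over $\mathbb R$ gives (5.17) with $\kappa=1$.

In the symmetric case, let $\sigma_\pm$ be the index at which $h_\pm$ is attained. The pairs $(h_+,\sigma_+)$ and $(h_-,\sigma_-)$ have the same law. Keeping only the term with index $\sigma_\pm$ in $g_\pm$, and using (5.16), we get

$$\mathrm Ee^{4g_+}+\mathrm Ee^{4g_-}\ge\sum_{i\le M}\mathrm E[e^{4h_+};\sigma_+=i]\ \mathrm E\big[e^{4\min(A_i,1)}+e^{4\min(-A_i,1)}\big].$$

The last integrand equals $2\cosh(4A_i)$ if $|A_i|\le1$, and is at least $e^4$ otherwise. It is always at least 2, which gives (5.17) with $\kappa=2$.

*Step 3: the crossing probability.* Take $B$, $R$ and $\bar F$ from Lemma 5.3. The maximum $b$ of $B$ and its location $s$ have joint density

$$\sqrt{2/\pi}\ b^2\{s(1-s)\}^{-3/2}\exp\Big(-\frac{b^2}{2s(1-s)}\Big),$$

obtained by conditioning on the end point in [14, Proposition 2.8.15]. Use the coordinates $b=\ell-y/\ell$ and $s=1/2+z/\ell$. Uniformly on compact sets, the density of $(y,z)$ is

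$$(1+o(1))\,e^{-2\ell^2}\cdot4e^{4y}\cdot\sqrt{8/\pi}\,e^{-8z^2}.\tag{5.18}$$

The last factor is the density of $\xi$.

Fix $\eta,Y>0$ and put $x'=F_*^{-1}(s)$. Let $E_+$ be the event

$$|y|<Y,\qquad|z|<Y,\qquad g_+(x')>y+2\eta,\qquad\ell\sqrt n\,|F_n-\bar F|(x')\le\eta .$$

Define $E_-$ in the same way from $-B$ and $g_-$.

Suppose that $E_+$ and (5.11) hold and that $\ell\|R\|\le\eta$. Then $\ell\sqrt n(F_n-F)(x')\ge\ell^2-y-2\eta$. Hence, for some $i$,

$$\ell\sqrt n\,(F_{n_i}-F)(x')+\min(A_i(x'),1)>\ell^2+u_i/2\ge\ell^2\sqrt{n/n_i}.$$

This gives both inequalities in the definition of $E$, with $\nu=n_i$. The same argument applies to $E_-$.

On $E_+\cap E_-$ the range of $B$ exceeds $2\ell-o(1)$. The increments of $B$ have variance at most $1/4$, so this event has probability $o(e^{-2\ell^2})$. Also $n^{-0.02}=o(e^{-2\ell^2})$. With (5.12) we obtain

$$\mathrm P(E)\ge\mathrm P(E_+)+\mathrm P(E_-)-o(e^{-2\ell^2}).$$

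The bridge $B$ is independent of $\mathcal G$ and $X_1,\dots,X_n$. We may therefore compute $\mathrm P(E_\pm)$ by integrating against (5.18), which replaces $x'$ by the point $x$ of Step 1. By (5.10), $\ell\sqrt n(F_n-\bar F)(x)\to0$ in probability. The portmanteau theorem and Fatou's lemma give

$$\liminf e^{2\ell^2}\mathrm P(E_\pm)\ge\int_{-Y}^Y4e^{4y}\,\mathrm P(g_\pm>y+2\eta,\ |\xi|<Y)\,dy .$$

As $Y\to\infty$ and $\eta\to0$, the right side tends to $\mathrm Ee^{4g_\pm}$. By (5.17), the lower limit in the lemma is at least $\kappa H_M$. Finally, $H_M\to H(T)$ as $M\to\infty$. $\square$

### 5.3. Combining the blocks

We use the double sum method of Pickands [17], and bound the joint probabilities by hypercontractivity.

Let $(\lambda_n)$ be nondecreasing and unbounded. Put $\ell_j=\lambda_{2^{j+1}}$ and, for a finite set $S$ of integers,

$$\Sigma_S=\log2\,\sum_{j\in S}\ell_j^2e^{-2\ell_j^2}.$$

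Let $E_S$ be the event that

$$\sqrt n\,\|\hat F_n-F\|>\lambda_n\qquad\text{and}\qquad\sqrt n\,\|F_n-F\|>\lambda_n-1/\lambda_n\tag{5.19}$$

for some $j\in S$ and some $n\in\,]2^j,2^{j+1}]$.

**Lemma 5.5.** *There is an absolute constant $C_1$ with the following property. Given the cube, $(\lambda_n)$ and $\varepsilon,C_*>0$, there is a $j_0$ such that*

$$\mathrm P(E_S)\ge(2\kappa-\varepsilon)\Sigma_S-C_1\Sigma_S^2$$

*for every allowed estimator and every finite $S\subset\{j\ge j_0:\ell_j^2\le C_*\log j\}$.*

**Proof:** Fix $T\ge1$. Below, $o(1)$ refers to $j_0\to\infty$. For $j\in S$, take the blocks of Lemma 5.4 with level $\ell_j$ and right end points

$$\big\lfloor2^j\exp\{i(T+2\sqrt T)/\ell_j^2\}\big\rfloor,\qquad1\le i\le\frac{\ell_j^2\log2}{T+2\sqrt T}.$$

Each block lies in $]2^j,2^{j+1}]$. Within that interval it is preceded by a gap of logarithmic length at least $\sqrt T/\ell_j^2$.

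Number all the blocks in increasing order. Let $\ell(k)$ be the level of block $k$, and let $E_k$ be its event in Lemma 5.4. Then $E_k\subset E_S$, and

$$\sum_kTe^{-2\ell(k)^2}=(1+o(1))\,\frac{T}{T+2\sqrt T}\,\Sigma_S .\tag{5.20}$$

Let $\Omega_k$ be the event that $\sqrt\nu\,\|W(1/\nu,\cdot)\|>\ell(k)-2/\ell(k)$ for some $\nu$ in block $k$. For large $j_0$, Lemma 5.4, (5.2) and (5.4) give

$$\mathrm P(E_k\cap\Omega_k)\ge2\kappa Te^{-2\ell(k)^2}.$$

By (5.3), (5.4) and Lemma 5.2, there is an absolute constant $C_0\ge1$ such that

$$\mathrm P(\Omega_k)\le p_k:=C_0Te^{-2\ell(k)^2}.$$

We may assume that $p_k\le e^{-\ell(k)^2}$.

Nelson's theorem [16] has the following two-function form. If $B,B''$ are independent copies of a centred Gaussian element, $0\le r\le1$ and $B'=rB+\sqrt{1-r^2}B''$, then

$$\mathrm E\,\chi_1(B)\chi_2(B')\le\|\chi_1(B)\|_{L^{1+r}}\|\chi_2(B')\|_{L^{1+r}}$$

for nonnegative measurable $\chi_1,\chi_2$.

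Let $k<l$, and let $\Delta$ be the logarithmic distance between blocks $k$ and $l$. The bridges $\sqrt\nu\,W(1/\nu,\cdot)$ at the two facing ends of the blocks form such a pair, with $r=e^{-\Delta/2}$. Apply the inequality to the conditional probabilities of $\Omega_k$ and $\Omega_l$ given these bridges. The Markov property of $W$ and the inequality $p_l\le p_k$ yield

$$\mathrm P(\Omega_k\cap\Omega_l)\le(p_kp_l)^{1/(1+r)}\le p_k\,p_l^{(1-r)/(1+r)} .$$

The last exponent is at least $1-2r$, and also at least $\min(\Delta,1)/5$. Fix $k$ and divide the indices $l>k$ into three groups.

1. If $\Delta<1$, block $l$ lies in one of at most three dyadic intervals. In each of them, the $i$th block after block $k$ has $\Delta\ge i\sqrt T/\ell(l)^2$. These terms sum to at most $\varepsilon_Tp_k$, where $\varepsilon_T=3\sum_{i\ge1}e^{-i\sqrt T/5}$.

2. If $\Delta\ge1$ and $r>\ell(l)^{-2}$, the term is at most $p_ke^{-\ell(l)^2/5}\le o(1)\,p_k\,r\,\ell(l)^{-2}$. The dyadic interval of block $l$ contains at most $\ell(l)^2$ blocks, and $r$ decays geometrically over the dyadic intervals. These terms sum to $o(1)p_k$.

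3. If $\Delta\ge1$ and $r\le\ell(l)^{-2}$, the term is at most $p_kp_l^{1-2r}\le e^4p_kp_l$.

Bonferroni's inequality for the events $E_k\cap\Omega_k$ now gives

$$\mathrm P(E_S)\ge\big(2\kappa-C_0\varepsilon_T-o(1)\big)\sum_kTe^{-2\ell(k)^2}-e^4\Big(\sum_kp_k\Big)^2 .$$

Choose $T$ large and then $j_0$ large. By (5.20), the lemma holds with $C_1=e^4C_0^2$. $\square$

**Proof of Theorem 4.1 and end of the proof of Theorem 3.1:** Let $Q_N'(F)$ be the $\mathrm P_F$-probability that (5.19) holds for some $n\ge N$. Clearly $Q'_N(F)\le Q_N(\hat F,F)$.

In Lemma 5.5, let $S$ increase to $\{j:2^j\ge N\}$. By (3.1) and (5.1), the limit of $\Sigma_S$ is $(1+o(1))I_N$, which tends to zero. Thus, uniformly over the allowed estimators,

$$\mathrm E\,Q_N'(F_\theta)\ge(2\kappa-o(1))I_N .\tag{5.21}$$

This gives the lower bounds in part (a). The upper bounds are (5.9), which hold uniformly over all distributions.

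The crossing probabilities of $\check F_n$ and $F_n$ are the same for all continuous distributions, and $F_n$ is symmetric. Hence (5.21) also completes the proof of Theorem 3.1.

For part (b), apply (5.9) to the boundary $\lambda_n-1/\lambda_n$, which is regular after finitely many terms are changed. This gives $\sup_FQ_N'(F)=O(I_N)$. By the reverse Fatou lemma and (5.21), the bounded function

$$q(\theta)=\limsup_{N\to\infty}Q_N'(F_\theta)/I_N$$

has mean at least $2\kappa$ on the cube.

Split each of the first $M$ sides into $2^M$ equal parts. Every resulting subfamily is again a cube, so $q$ has mean at least $2\kappa$ on each of them. Letting $M\to\infty$, the martingale convergence theorem gives $q\ge2\kappa$ almost everywhere. $\square$

**Proof of Theorem 4.2:** A bounded $(\lambda_n)$ may be replaced by $(L_2n/2)^{1/2}$, so we assume that $\lambda_n\to\infty$. By monotonicity, $\sum_j\ell_j^2e^{-2\ell_j^2}=\infty$. The terms of this series tend to zero, and those with $\ell_j^2>\log j$ have a finite sum.

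Beyond any index we can therefore find a finite set $S$, admissible in Lemma 5.5 with $C_*=1$, such that $1/(4C_1)\le\Sigma_S\le1/(2C_1)$. With $\kappa=\varepsilon=1$, the lemma gives $\mathrm P(E_S)\ge c_0:=1/(8C_1)$.

Let $E_\infty$ be the event in the theorem. We have shown that $\mathrm P(E_\infty)\ge c_0$ for every cube and every estimator. The subdivision argument of the previous proof then gives $\mathrm P_{F_\theta}(E_\infty)\ge c_0$ for almost every $\theta$.

Apply this conclusion to the estimator obtained from $\hat F$ by replacing its first $M$ observations with fixed numbers in $[0,1]$. By Fubini's theorem and the absolute continuity of $F_\theta$, for almost every $\theta$ we have

$$\mathrm P_{F_\theta}(E_\infty\mid X_1,\dots,X_M)\ge c_0\quad\text{almost surely, for all }M.$$

By Lévy's zero–one law, the left side converges to the indicator of $E_\infty$. Hence $\mathrm P_{F_\theta}(E_\infty)=1$. $\square$

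**Proof of Theorem 3.2:** Put $Z_n=\sqrt n(F_n-F)$. The moment conditions on $K_{x,h}$ and Taylor's formula give

$$\sqrt n\,\|\tilde F_{nh_n}-F_n\|\le C\sqrt n\,h_n^2+C\sup_{|x-x'|\le h_n}|Z_n(x)-Z_n(x')| .$$

By (5.2) and the Gaussian bounds for the oscillation of a Brownian bridge, the supremum exceeds $n^{-1/8}$ with probability $O(n^{-2})$. Outside an event of probability $O(1/N)=o(I_N)$, the left side is therefore at most $Cn^{-c}$ for all $n\ge N$.

Fix $\varepsilon>0$. Up to $o(I_N)$, the crossing probability of $\tilde F_{nh_n}$ lies between those of $F_n$ for the boundaries $\lambda_n\pm\varepsilon/\lambda_n$. These boundaries are regular after finitely many terms are changed, and their series (1.2) are asymptotic to $e^{\mp4\varepsilon}I_N$. Apply Theorem 3.1 and let $\varepsilon\to0$. $\square$
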